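\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}

\title{A First-Order Proof of Convergence for a Second-Order\\
Splitting Dynamical System for Comonotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorems of Tang and Dong for a second-order dynamical system attached to the inclusion $0\in(A+B)(x)$, with $A$ maximal $\rho$-comonotone and $B$ cocoercive on a real Hilbert space. The system integrates once to a forward-backward flow with a Halpern anchor. A scalar identity shows that the parameter conditions force the anchor weight to be integrable, while the forward-backward weight is not. The little-$o$ rates for the velocity and the residual, and the weak convergence of the trajectories, then follow from the evolution of the distance to a solution. All eight asymptotic estimates of Tang and Dong are recovered, with no second-order energy functional and without three of their twelve conditions.
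\end{abstract}

\section{Introduction}

Throughout, $\Hi$ is a real Hilbert space. The problem behind this paper is the structured inclusion
\begin{equation}\label{eq:inclusion}
0\in(A+B)(x),
\end{equation}
in which $A:\Hi\rightrightarrows\Hi$ is accessed through its resolvent $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ and $B:\Hi\to\Hi$ is cocoercive. Its solutions are the zeros of the forward-backward residual and of its rescaling,
\[
R_\gamma:=\Id-J_{\gamma A}\circ(\Id-\gamma B),\qquad T_{\lambda,\gamma}:=\lambda^{-1}R_\gamma .
\]

For maximally monotone $A$, Bo\c{t} and Csetnek \cite{BC}, extending work of Abbas and Attouch \cite{AA}, proved that the trajectories of the first-order flow
\begin{equation}\label{eq:BC}
\dot x(t)+h(t)R_\gamma(x(t))=0
\end{equation}
converge weakly to a solution of \eqref{eq:inclusion} when $0\le h\le1$ and $\int h=+\infty$. On the second-order side, Bo\c{t} and Hulett \cite{BH}, following Attouch and Peypouquet \cite{AP} and Attouch and L\'aszl\'o \cite{AL}, treated
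\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\xi\frac{d}{dt}T_{\lambda(t),\gamma(t)}(x(t))+T_{\lambda(t),\gamma(t)}(x(t))=0
\]
by means of an energy that couples position and velocity. With $\lambda(t)$ a suitable multiple of $t^2$, they obtained weak convergence and the rates $o(1/t)$ for the velocity and $o(1/t^2)$ for the rescaled residual.

Tang and Dong \cite{TD} recently allowed $A$ to be maximal $\rho$-comonotone in the sense of \cite{BMW}, and introduced the system
\begin{equation}\label{eq:system}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\frac{d}{dt}T_{\lambda(t),\gamma(t)}(x(t))+b(t)T_{\lambda(t),\gamma(t)}(x(t))=0,
\end{equation}
whose coefficients are given in \eqref{eq:coeff} below. Their main results \cite[Theorems 4.2 and 4.3]{TD} consist of eight asymptotic estimates and the weak convergence of the trajectories, under twelve conditions (C1)--(C12). Their proof is, to our knowledge, the only one available. It computes a cocoercivity constant of $T_{\lambda,\gamma}$ by composing averaged operators, establishes a three-part sensitivity lemma, and derives a dissipation inequality for an energy with three weight functions. It then proves a weighted lemma of Barbalat type, applies it three times, and identifies the weak cluster points along a convergent subsequence of step sizes.

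We prove the same conclusions by integrating \eqref{eq:system} first. The result is the flow
\begin{equation}\label{eq:flow}
\dot x(t)+h(t)R_{\gamma(t)}(x(t))=\eps(t)\bigl(\hat x-x(t)\bigr),
\end{equation}
with positive weights $h,\eps$ and an anchor $\hat x$ fixed by the initial data. The new step is Lemma~\ref{lem:weights}, which shows that the conditions of \cite{TD} imply $\int\eps<+\infty=\int h$. Thus \eqref{eq:flow} is an integrable perturbation of \eqref{eq:BC} with a variable step size. The distance to a solution replaces the energy, and the velocity can be read off the equation.

The other ingredients are known. The first integral \eqref{eq:flow} is recorded in \cite[Section 5.1]{TD}, where it is used only to derive an algorithm. Bo\c{t} and Nguyen \cite{BN} had already related anchored flows to second-order systems, in the regime $\int\eps=+\infty$, and Attouch, Bo\c{t} and Nguyen \cite{ABN} developed the general strategy of deducing second-order results from first-order ones. It is well known that integrable perturbations preserve the convergence of such flows; see \cite{PS,BCP}. Our treatment of \eqref{eq:flow} adapts the arguments of \cite[Theorem 6]{BC} and \cite[Lemma 2.2]{BN}, together with the familiar device of comparing residuals at different step sizes (see, for example, \cite{LMWX}). We write all these arguments out and invoke no theorem from these papers.

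Section~\ref{sec:prelim} collects the facts needed about $R_\gamma$. Section~\ref{sec:wellposed} derives \eqref{eq:flow} and, with it, well-posedness. Section~\ref{sec:asymptotic} proves the rates and the weak convergence, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\zer(A+B)$ for the solution set of \eqref{eq:inclusion} and $A_\gamma:=\gamma^{-1}(\Id-J_{\gamma A})$ for the Yosida approximation of $A$.

\begin{definition}[See \cite{BMW,BauC}]
Let $\rho\in\mathbb R$ and $\nu>0$. The operator $A$ is \emph{$\rho$-comonotone} if $\langle p-p',u-u'\rangle\ge\rho\|u-u'\|^2$ whenever $u\in Ap$ and $u'\in Ap'$. It is \emph{maximal $\rho$-comonotone} if, in addition, it has no proper $\rho$-comonotone extension. An operator $B:\Hi\to\Hi$ is \emph{$\nu$-cocoercive} if it is $\nu$-comonotone.
\end{definition}

Apart from calculus and the Cauchy--Lipschitz theorem, we use three classical facts.

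\begin{proposition}[See \cite{BauC,Opial}]\label{prop:classical}
\leavevmode
\begin{enumerate}[label=(\arabic*),nosep]
\item (Minty) If $M:\Hi\rightrightarrows\Hi$ is maximally monotone and $s>0$, then $M+s\Id$ is onto.
\item (Browder) If $N:\Hi\to\Hi$ is nonexpansive, $x_n\rightharpoonup\tilde x$ and $x_n-Nx_n\to0$, then $N\tilde x=\tilde x$.
\item (Opial) Let $\emptyset\ne S\subset\Hi$ and $x:[t_0,+\infty)\to\Hi$. Suppose that, as $t\to+\infty$, $\|x(t)-\bar x\|$ converges for each $\bar x\in S$ and all weak sequential cluster points of $x(t)$ lie in $S$. Then $x(t)$ has a weak limit in $S$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:R}
Let $A$ be maximal $\rho$-comonotone, let $B$ be $\nu$-cocoercive, and let $\gamma,\eta\in(\max\{0,-2\rho\},2\nu)$.
\begin{enumerate}[label=(\arabic*),nosep]
\item $\Id-R_\gamma$ is a nonexpansive map from $\Hi$ to $\Hi$, and $\zer R_\gamma=\zer(A+B)$.
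\item For all $x,y\in\Hi$,
\begin{equation}\label{eq:step}
\|R_\eta y-R_\gamma x\|\le2\|y-x\|+\frac{|\eta-\gamma|}{\gamma}\|R_\gamma x\|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The hypothesis on $A$ says that $A^{-1}-\rho\Id$ is maximally monotone. As $\gamma+\rho>0$, Minty's theorem shows that $A^{-1}+\gamma\Id$ is onto, so every point of $\Hi$ has the form $p+\gamma u$ with $u\in Ap$. For two such pairs, and for $x,y\in\Hi$, expanding the squares gives
\begin{align*}
\|(p-p')+\gamma(u-u')\|^2&\ge\|p-p'\|^2+\gamma(\gamma+2\rho)\|u-u'\|^2,\\
\|(x-y)-\gamma(Bx-By)\|^2&\le\|x-y\|^2-\gamma(2\nu-\gamma)\|Bx-By\|^2.
\end{align*}
Hence $J_{\gamma A}$ and $\Id-\gamma B$ are single-valued and nonexpansive on $\Hi$, and so is their composition. Finally, $R_\gamma x=0$ means $-Bx\in Ax$.

(2) Let $p:=x-R_\gamma x=J_{\gamma A}(x-\gamma Bx)$. Then $u:=\gamma^{-1}R_\gamma x-Bx$ lies in $Ap$, so
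\[
p=J_{\eta A}(p+\eta u)=J_{\eta A}\bigl(x-\eta Bx-(1-\eta/\gamma)R_\gamma x\bigr).
\]
Therefore $\|R_\eta x-R_\gamma x\|=\|p-J_{\eta A}(x-\eta Bx)\|\le|1-\eta/\gamma|\,\|R_\gamma x\|$. Since $R_\eta$ is $2$-Lipschitz by (1), this proves \eqref{eq:step}.
\end{proof}

\section{Well-posedness of System\texorpdfstring{~\eqref{eq:system}}{}}\label{sec:wellposed}

As in \cite{TD}, the coefficients of \eqref{eq:system} are built from $C^1$ functions $\lambda,\gamma,\delta,\theta,\phi,\psi$ on $[t_0,+\infty)$ with $\Gamma:=\theta\phi+(1-\theta)\psi<1$. Omitting the argument $t$, they are
\begin{equation}\label{eq:coeff}
\alpha=\frac{\delta-\dot\Gamma}{1-\Gamma}-\frac{\dot\delta}{\delta},\qquad
\beta=\frac{\lambda\theta}{1-\Gamma},\qquad
b=\frac{\frac{d}{dt}(\lambda\theta)-\lambda\theta\,\dot\delta/\delta}{1-\Gamma}.
\end{equation}
The standing assumptions of \cite{TD} are in force from now on.
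\begin{enumerate}[label=\textbf{(H\arabic*)},leftmargin=3.2em]
\item $A$ is maximal $\rho$-comonotone and $B$ is $\nu$-cocoercive. Moreover $\lambda,\delta>0$, $0\le\theta\le1$, $\phi,\psi\ge0$, the values of $\gamma$ lie in $[\underline\gamma,\bar\gamma]\subset(\max\{0,-2\rho\},2\nu)$, and $\inf\lambda\Omega>0$, where
\[
\Omega:=\frac{4\nu(\rho+\gamma)-\gamma^2}{4\gamma(\nu+\rho)}.
\]
\item $\zer(A+B)\neq\emptyset$.
\item $\alpha>0$, $\beta>0$ and $b\ge0$.
\end{enumerate}
Note that $\Omega$ is positive, and that it is bounded because $\nu+\rho>0$ and $\gamma(t)\in[\underline\gamma,\bar\gamma]$.

\begin{definition}
A \emph{strong global solution} of \eqref{eq:system} is a $C^1$ function $x:[t_0,+\infty)\to\Hi$ whose derivative is locally absolutely continuous and which satisfies \eqref{eq:system} almost everywhere.
\end{definition}

The weights in \eqref{eq:flow} are the positive $C^1$ functions
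\[
\eps:=\frac{\delta}{1-\Gamma},\qquad h:=\frac{\theta}{1-\Gamma}.
\]
In terms of them, \eqref{eq:coeff} reads
\begin{equation}\label{eq:coeff2}
\alpha=\eps-\frac{\dot\eps}{\eps},\qquad\beta=\lambda h,\qquad b=\dot\beta-\beta\frac{\dot\eps}{\eps}.
\end{equation}
Along a curve $x$ we write $r(t):=R_{\gamma(t)}(x(t))$. If $x$ is $C^1$, then \eqref{eq:step} shows that $r$ is locally Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:rdot}
\|\dot r\|\le2\|\dot x\|+\frac{|\dot\gamma|}{\gamma}\|r\|.
\end{equation}

\begin{theorem}\label{thm:first}
Given $x_0,u_0\in\Hi$, put $\hat x:=x_0+\bigl(u_0+h(t_0)R_{\gamma(t_0)}x_0\bigr)/\eps(t_0)$. Then \eqref{eq:system} has exactly one strong global solution with $x(t_0)=x_0$ and $\dot x(t_0)=u_0$, namely the $C^1$ solution of \eqref{eq:flow} with $x(t_0)=x_0$.
\end{theorem}

\begin{proof}
Let $x$ be $C^1$ with $\dot x$ locally absolutely continuous. By \eqref{eq:coeff2} and $hr=\beta T_{\lambda,\gamma}(x)$, the left-hand side of \eqref{eq:system} equals
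\[
\eps\,\frac{d}{dt}\Bigl[x+\frac{\dot x+hr}{\eps}\Bigr]
\]
almost everywhere. The bracket is locally absolutely continuous. For a strong solution with the given data it is therefore constant and equal to $\hat x$, which is \eqref{eq:flow}. Conversely, a $C^1$ solution of \eqref{eq:flow} starting at $x_0$ has $\dot x(t_0)=u_0$ and a locally Lipschitz derivative, so it solves \eqref{eq:system}. By \eqref{eq:step}, the vector field of \eqref{eq:flow} is jointly continuous and $(2h(t)+\eps(t))$-Lipschitz in $x$. The Cauchy--Lipschitz theorem gives a unique global solution.
\end{proof}

\section{Asymptotic Behavior of the Trajectories}\label{sec:asymptotic}

Fix a strong global solution $x$ and its anchor $\hat x$. Relations involving derivatives are understood almost everywhere, and $C$ denotes a positive constant that may change from line to line.

The conditions of \cite{TD} involve three positive, locally absolutely continuous functions $a,m,c$ on $[t_0,+\infty)$.\footnote{In \cite{TD} they are taken to be differentiable. This case is included: (C2), (C1) and (C3) bound $\dot m$, $\dot a$ and $\dot c$ in turn from above by locally integrable functions, and an everywhere differentiable function with such a bound is locally absolutely continuous.} With $Q:=a\beta+m(b-\dot\beta-\alpha\beta)$, set
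\[
\mathcal W_v:=m(m\alpha-a-\dot m),\qquad
\mathcal W_T:=(aQ+c\beta)\lambda\Omega-\frac{m^2Q^2}{2\mathcal W_v}.
\]
We list the conditions that we use, with their labels from \cite{TD}. A prime means that we keep only part of the original condition; see Remark~\ref{rem:compare}.
\begin{itemize}[leftmargin=4em,itemsep=1pt]
\item[(C1)] $m\dot a+a(a+\dot m-m\alpha)+c=0$.
\item[(C2)] $\mathcal W_v>0$ and $\mathcal W_T>0$.
\item[(C3)] $a\dot a+\frac12\dot c\le0$.
\item[(C5$'$)] $m\beta/\lambda$, which equals $mh$, is bounded.
\item[(C6$'$)] $0<\underline m'\le\dot m\le\bar m'$ for some constants $\underline m',\bar m'$.
\item[(C7)] $|\dot\gamma|/\gamma$ and $|\dot\lambda|/\lambda$ are $\bigO(\dot m/m)$.
\item[(C8$'$)] $\alpha=\bigO(\dot m/m)$ and $b=\bigO(1)$.
\item[(C9)] $\lambda\ge C_\lambda m^2$ for some $C_\lambda>0$.
\item[(C11)] $\liminf_{t\to+\infty}m\mathcal W_T/(\dot m\lambda^2)>0$.
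\end{itemize}

\subsection{Prior Estimates}

We first determine what these conditions say about $h$ and $\eps$. Put
\[
\mu:=m\eps,\qquad g:=m\alpha-a-\dot m,\qquad D:=a^2+c-a\mu.
\]
By \eqref{eq:coeff2} we have $b-\dot\beta-\alpha\beta=-\eps\beta$, so $Q=\beta(a-\mu)$ and
\begin{equation}\label{eq:W}
\mathcal W_v=mg,\qquad
\mathcal W_T=\lambda^2h\Bigl(\Omega D-\frac{mh(\mu-a)^2}{2g}\Bigr).
\end{equation}
Also $\dot\eps=\eps(\eps-\alpha)$, whence
\begin{equation}\label{eq:mu}
\dot\mu=\eps(\dot m+\mu-m\alpha)=\eps(\mu-a-g).
\end{equation}

\begin{lemma}\label{lem:weights}
Assume (C1)--(C3).
\begin{enumerate}[label=(\arabic*),nosep]
\item The function $a$ is bounded, $g>0$, and $mh(\mu-a)^2\le Cg$.
\item If (C5$'$), (C6$'$) and (C11) also hold, then $\mu(t)\to0$ and
\begin{equation}\label{eq:regime}
\int_{t_0}^{+\infty}\eps(t)\,dt<+\infty,\qquad\int_{t_0}^{+\infty}h(t)\,dt=+\infty.
\end{equation}
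\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (C3), $a^2+c$ is nonincreasing, so $a$ and $D$ are bounded above. By (C2) and \eqref{eq:W}, $g>0$ and $mh(\mu-a)^2<2\Omega Dg\le Cg$. In particular $D>0$.

(2) By \eqref{eq:W}, (C6$'$) and (C11), the product $(mh)\,\Omega\,D\ge m\mathcal W_T/\lambda^2$ is bounded away from zero for large $t$. Its three factors are positive and bounded above, so each of them is bounded away from zero for large $t$. Since $\dot m\le\bar m'$, we have $\int1/m=+\infty$, and therefore $\int h=+\infty$.

Condition (C1) reads $m\dot a=ag-c$. Together with \eqref{eq:mu} it gives the key identity
\[
\frac{d}{dt}(a\mu)=\eps(ag-c)+a\eps(\mu-a-g)=-\eps D.
\]
As $a\mu>0$, it follows that $\int\eps D\le a(t_0)\mu(t_0)$, and hence $\int\eps<+\infty$.

Finally, $\dot\mu\le\eps\mu$ by \eqref{eq:mu}. Thus $\mu(t)\exp\bigl(\int_t^{+\infty}\eps\bigr)$ is nonincreasing and $\mu$ converges. The limit is zero because $\int\mu/m=\int\eps<+\infty=\int1/m$.
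\end{proof}

The next result concerns the flow \eqref{eq:flow} alone and does not involve $a$, $m$ or $c$.

\begin{theorem}\label{thm:flow}
The functions $x$ and $r$ are bounded. If \eqref{eq:regime} holds, then $\|x(t)-\bar x\|$ converges for every $\bar x\in\zer(A+B)$, and both $r(t)$ and $R_{\underline\gamma}(x(t))$ tend to zero.
\end{theorem}

\begin{proof}
Let $\bar x\in\zer(A+B)$ and $\varphi:=\|x-\bar x\|^2$. Lemma~\ref{lem:R}(1) gives $\|x-r-\bar x\|\le\|x-\bar x\|$, that is, $2\langle x-\bar x,r\rangle\ge\|r\|^2$. Also $2\langle x-\bar x,\hat x-x\rangle\le\|\hat x-\bar x\|^2-\varphi$. Hence, by \eqref{eq:flow},
\[
\dot\varphi+h\|r\|^2\le\eps\bigl(\|\hat x-\bar x\|^2-\varphi\bigr).
\]
So $\varphi$ decreases wherever it exceeds $\|\hat x-\bar x\|^2$. This bounds $x$, and with it $\|r\|\le2\|x-\bar x\|$.

Assume \eqref{eq:regime}. The nonnegative function $\varphi(t)+\|\hat x-\bar x\|^2\int_t^{+\infty}\eps$ has derivative at most $-h\|r\|^2$. Therefore $\varphi$ converges and $\int h\|r\|^2<+\infty$.

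Now let $r_0(t):=R_{\underline\gamma}(x(t))$ and $\kappa:=\bar\gamma/\underline\gamma$. By \eqref{eq:step}, $r_0$ is locally Lipschitz, $\|\dot r_0\|\le2\|\dot x\|$, and $\kappa^{-1}\|r\|\le\|r_0\|\le\kappa\|r\|$. Using \eqref{eq:flow} again,
\[
\Bigl|\frac{d}{dt}\|r_0\|^2\Bigr|\le4\kappa\|r\|\,\|\dot x\|\le C\bigl(h\|r\|^2+\eps\bigr).
\]
The right-hand side is integrable, so $\|r_0\|$ converges. Its limit is zero because $\int h\|r_0\|^2<+\infty=\int h$. Then $r\to0$ as well.
\end{proof}

\subsection{Convergence Rates}

The two residuals estimated in \cite{TD} are multiples of $r$:
\[
T(t):=T_{\lambda(t),\gamma(t)}(x(t))=\frac{r(t)}{\lambda(t)},\qquad
G(t):=A_{\gamma(t)}\bigl(x(t)-\gamma(t)Bx(t)\bigr)+Bx(t)=\frac{r(t)}{\gamma(t)}.
\]
The items below are numbered as in \cite[Theorem 4.2]{TD}.

\begin{theorem}\label{thm:rates}
Assume (H1)--(H3), (C1)--(C3) and (C5$'$). Every strong global solution of \eqref{eq:system} satisfies the following estimates as $t\to+\infty$.

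\smallskip\noindent\textbf{(1) Magnitudes.} With no further condition,
\[
\text{(i)}\ \ \|T\|=\bigO\Bigl(\frac1\lambda\Bigr),\qquad
\text{(ii)}\ \ \|\dot x\|=\bigO\Bigl(\frac1m\Bigr).
\]
\textbf{(2) Derivatives.} If (C6$'$) and (C7) hold, then
\[
\text{(iii)}\ \ \|\dot T\|=\bigO\Bigl(\frac{\dot m}{m\lambda}\Bigr),\qquad
\text{(viii)}\ \ \|\dot G\|=\bigO\Bigl(\frac{\dot m}{m\gamma}\Bigr).
\]
If (C8$'$) and (C9) hold as well, then
\[
\text{(iv)}\ \ \|\ddot x\|=\bigO\Bigl(\frac{\dot m}{m^2}\Bigr).
\]
\textbf{(3) Little-$o$ rates.} If (C6$'$) and (C11) hold, then
\[
\text{(v)}\ \ \|\dot x\|=o\Bigl(\frac1m\Bigr),\qquad
\text{(vi)}\ \ \|T\|=o\Bigl(\frac1\lambda\Bigr),\qquad
\text{(vii)}\ \ \|G\|=o\Bigl(\frac1\gamma\Bigr).
\]
\end{theorem}

\begin{proof}
The functions $x$, $r$ and $mh$ are bounded, by Theorem~\ref{thm:flow} and (C5$'$). Multiplying \eqref{eq:flow} by $m$ gives
\begin{equation}\label{eq:velocity}
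m\dot x=z-mh\,r,\qquad\text{where }z:=\mu(\hat x-x).
\end{equation}

\noindent\textbf{(1)} Assertion (i) is the boundedness of $r$. For (ii) it suffices to bound $z$. From \eqref{eq:mu} and \eqref{eq:velocity},
\[
m\dot z=(\mu-a-g)z-\mu(z-mh\,r)=-(a+g)z+mh\mu\,r.
\]
Since $x$ and $a$ are bounded, there is $L$ such that $\|z\|>L$ forces $\mu\ge2a+1$, and hence $\mu\le(\mu-a)^2$. At such times Lemma~\ref{lem:weights}(1) gives $mh\mu\|r\|\le Cg$, so
\[
m\langle z,\dot z\rangle\le g\|z\|\bigl(C-\|z\|\bigr).
\]
Thus $\|z\|$ is nonincreasing on every interval where it exceeds $\max\{L,C\}$, and $z$ is bounded.

\smallskip\noindent\textbf{(2)} By (C6$'$), the factor $\dot m$ can be inserted in or removed from any $\bigO$-term. By \eqref{eq:rdot}, (ii) and (C7), $\|\dot r\|=\bigO(1/m)$. Now (iii) and (viii) follow from (C7) and
\[
\lambda\dot T=\dot r-\frac{\dot\lambda}{\lambda}r,\qquad
\gamma\dot G=\dot r-\frac{\dot\gamma}{\gamma}r.
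\]
Under (C8$'$) and (C9), each of the three terms in $\ddot x=-\alpha\dot x-h\,\lambda\dot T-b\,r/\lambda$ is $\bigO(1/m^2)$. This is (iv).

\smallskip\noindent\textbf{(3)} Lemma~\ref{lem:weights}(2) gives $\mu\to0$ and \eqref{eq:regime}, so $r\to0$ by Theorem~\ref{thm:flow}. This is (vi) and (vii). Both terms on the right of \eqref{eq:velocity} tend to zero, which is (v).
\end{proof}

\subsection{Weak Convergence of the Trajectories}

\begin{theorem}\label{thm:weak}
Assume (H1)--(H3), (C1)--(C3), (C5$'$), (C6$'$) and (C11), and let $x$ be a strong global solution of \eqref{eq:system}. Then, as $t\to+\infty$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|x(t)-\bar x\|$ converges for each $\bar x\in\zer(A+B)$;
\item $x(t)$ has a weak limit, which lies in $\zer(A+B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:weights}(2) and Theorem~\ref{thm:flow} give (i) and $R_{\underline\gamma}(x(t))\to0$. By Proposition~\ref{prop:classical}(2), applied to $\Id-R_{\underline\gamma}$, every weak sequential cluster point of $x(t)$ lies in $\zer R_{\underline\gamma}=\zer(A+B)$. Proposition~\ref{prop:classical}(3) gives (ii).
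\end{proof}

\begin{remark}\label{rem:compare}
Theorems~\ref{thm:rates} and~\ref{thm:weak} contain \cite[Theorems 4.2 and 4.3]{TD}. There, (i)--(ii) are proved under (C1)--(C5), (iii) under (C1)--(C7), (iv)--(viii) under (C1)--(C11), and weak convergence under (C1)--(C12). The bound (viii) there also carries an additional little-$o$ term. We have not used
\begin{itemize}[leftmargin=4em,itemsep=1pt]
\item[(C4)] $\inf c>0$;
\item[(C10)] $\mathcal W_v\ge C_vm\dot m$ and $\mathcal W_T\ge C_Tm^2\dot m$;
\item[(C12)] $a^2+c\to\ell>0$ and $\dot\beta-b=\bigO(\lambda\dot m/m^2)$.
\end{itemize}
Nor have we used the clause $m\ge\dot m$ of (C6), or the clauses $\beta=\bigO(m/\dot m)$ and $b^2\le C_b\dot m\mathcal W_T/m^3$ of (C8). The clauses $\sup a<+\infty$ of (C5) and $\inf\gamma>0$ of (C6) follow from (C3) and (H1).
\end{remark}

\begin{remark}
For $m(t)=t$ and $\lambda(t)$ proportional to $t^2$, assertions (v) and (vi) are the rates $o(1/t)$ and $o(1/t^2)$ announced in \cite{TD}. Since $\lambda$ appears neither in \eqref{eq:flow} nor in $\hat x$, the trajectory does not depend on $\lambda$. The factor $t^{-2}$ thus comes from the normalization of $T_{\lambda,\gamma}$, and (vi) says precisely that $R_{\gamma(t)}(x(t))\to0$.
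\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the conditions of Tang and Dong, system \eqref{eq:system} is a first-order forward-backward flow with an integrable anchor term. This fact rests on the identity $\frac{d}{dt}(a\mu)=-\eps D$, and it reduces their little-$o$ rates and weak convergence to an elementary estimate for the distance to a solution. The proof also gives criteria that are easier to check than the original ones. Condition \eqref{eq:regime} suffices for weak convergence and for the vanishing of the residual, and then $\|\dot x\|=o(1/m)$ for every positive weight $m$ such that $mh$ is bounded and $m\eps\to0$.

\end{document}
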